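# Impact of headway drift on the classical car-following model with delayed acceleration feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uniform flows of the Classical Car-Following Model with Delayed Acceleration Feedback (CCFM-DAF) are not isolated, because any constant headways are compatible with a common speed. Earlier work dropped the headways, found a critical reaction delay, and concluded that limit cycles appear beyond it. We analyze the full non-linear platoon, with delayed self-velocity, feedback gains in $[0,1)$ and a leader of constant speed. Let $m$ and $l$ be the speed and headway exponents. For $m\neq0$, we prove that there is no non-constant periodic solution at any delay. If also $0<l\le1$, every solution whose speeds stay in a compact subset of $(0,\infty)$, and whose headways stay away from zero, converges to a uniform flow. Next, for $m\ne0$, we derive the necessary and sufficient condition for Lyapunov stability, including the boundary case. The boundary is stable exactly when $m,l>0$. In that case we find the sharp modulus of stability along the platoon, and we compute the headway at which a slightly unstable vehicle settles. Finally, when exactly one of $m$ and $l$ vanishes, we determine the direction of the Hopf bifurcation outside an explicit degenerate set, and show that acceleration feedback can reverse it.

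## I. INTRODUCTION

A driver who reacts too late overcorrects, and the resulting oscillation grows. Linear analysis tells us when this starts, but not where the vehicle ends up. In the Classical Car-Following Model (CCFM) of Gazis *et al.* [4], the second question is delicate. The model prescribes no desired headway, yet the headway sets the feedback gain. An oscillation that shifts the mean headway therefore changes its own growth rate.

We show that this shift has a definite sign, at every amplitude and delay, when the self-velocity term is present and delayed. We then work out the consequences for the model with Delayed Acceleration Feedback (DAF). The CCFM with delayed self-velocity is included as the case of zero feedback gain.

### A. Related work on car-following models and non-isolated equilibria

The closest work is that of Kamath, Jagannathan and Raina [1], who introduced the CCFM-DAF, building on [2], [3]. They linearize, discard the headways, and obtain the stability condition
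$$\beta_i\tau_i<\kappa(\gamma_i),\qquad \kappa(\gamma):=\sqrt{1-\gamma^2}\,\arccos\gamma. \tag{1}$$
Here $\beta_i$ is the equilibrium gain, $\tau_i$ the delay and $\gamma_i$ the DAF gain of vehicle $i$. From the transversal crossing of a pair of eigenvalues, they infer that limit cycles emerge. They also assert that DAF preserves the type of the bifurcation. The discarded headways, however, contribute zero eigenvalues, so the Hopf theorem does not apply directly to the full system. We will see that the first conclusion fails for every $m\neq0$, and that the second can fail for $m=0$.

Zhang and Jarrett [5] studied the CCFM without the self-velocity delay. Orosz and Stépán [6] computed Hopf normal forms for the optimal velocity model. Stumpf [7] handled a zero eigenvalue in another car-following equation by center manifold reduction, away from the stability boundary.

Several ideas used below have a history. Our monotone quantity is suggested by the integration of the model in [4]. The local picture for one critical vehicle is the *Hopf bifurcation without parameters* of Fiedler, Liebscher and Alexander [8], [9]. Its elliptic and hyperbolic cases, and the quadratic first integral of its truncated normal form, come from their theory of ordinary differential equations. We prove a version with an input for the neutral equation, which allows arbitrarily many vehicles to be critical at once. Cube-root amplification is known in feed-forward chains of ordinary Hopf oscillators; see Rink and Sanders [10]. The method of Section V is standard. It has been carried out for retarded equations in [11], and normal forms for neutral equations are treated in [12].

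### B. Our contributions

All results concern the model of Section II.

1. For $m\ne0$ and arbitrary delays, we rule out non-constant periodic solutions. Every solution with speeds in a compact subset of $(0,\infty)$ and headways bounded away from zero either converges to a uniform flow or has a headway tending to infinity. For $0<l\le1$ it converges (Theorem 1).
2. For $m\ne0$, we characterize Lyapunov stability of the full non-linear platoon. The condition is (1), with equality allowed if and only if $m,l>0$ (Theorem 2).
3. For $m,l>0$, a vehicle slightly below its critical headway, behind a steady predecessor, moves to approximately the mirror-image headway when its critical mode is weakly excited. In a platoon of identical critical vehicles, the worst response of vehicle $i$ to a perturbation of size $\epsilon$ has exact order $\epsilon^{3^{1-i}}$ (Theorem 3).
4. When exactly one of $m,l$ is zero, we give the coefficient that decides the direction of the Hopf bifurcation in closed form (Theorem 4).

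Section II sets up the model. Section III treats arbitrary delays, Section IV local stability, and Section V the Hopf bifurcation. Section VI concludes.

## II. MODELS

### A. The setting

Vehicles $0,1,\dots,N$ travel on a single lane. Vehicle $i$ has speed $u_i=\dot x_i$ and headway $s_i=x_{i-1}-x_i$. As in [1], the leader reaches a constant speed in finite time. We start the clock after that time, so $u_0\equiv c>0$. The parameters satisfy
$$\alpha_i>0,\qquad\tau_i>0,\qquad 0\le\gamma_i<1,\qquad m\in\mathbb R,\qquad l\ge0 .$$

### B. The Classical Car-Following Model with Delayed Acceleration Feedback (CCFM-DAF)

We take the equation of motion of [1], with the self-velocity delayed as is done there, and write it at time $t+\tau_i$:
$$\frac{d}{dt}\big[u_i(t+\tau_i)-\gamma_iu_i(t)\big]=\alpha_i\frac{u_i(t)^m}{s_i(t)^l}\big(u_{i-1}(t)-u_i(t)\big),\qquad \dot s_i=u_{i-1}-u_i , \tag{2}$$
for $t\ge0$ and $1\le i\le N$. The initial data are $s_i(0)>0$ and a positive continuous function $u_i$ on $[0,\tau_i]$. As usual for neutral equations [13], $u_i$ need only be continuous, with the bracket differentiable. The method of steps gives a unique solution for as long as speeds and headways remain positive.

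The relative-velocity system [1, Eq. (4)] agrees with (2) if $N=1$, if all $\gamma_i=0$, or if all vehicles share $(\gamma,\tau)$. In general it omits the term $\gamma_{i-1}\dot u_{i-1}(t-\tau_{i-1})-\gamma_i\dot u_{i-1}(t-\tau_i)$, which arises on subtracting consecutive equations of motion. We work with (2). The two systems have the same characteristic equation, and they coincide for any vehicle whose predecessors move uniformly.

A *uniform flow* is a solution $u_i\equiv c$, $s_i\equiv b_i>0$. Its equilibrium gains are $\beta_i=\alpha_ic^m/b_i^l$. We call it *stable* if it is Lyapunov stable in the supremum norm of speeds and headways. Since uniform flows form a continuum, none is asymptotically stable.

### C. A single vehicle

Fix a vehicle $i$ and a reference headway $b>0$, and drop the index. Set
$$u_i=c(1+w),\qquad u_{i-1}=c(1+p),\qquad s_i=b(1+y),\qquad \beta=\alpha c^m/b^l,\qquad \nu=\beta b/c .$$
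With $D(t)=w(t+\tau)-\gamma w(t)$, system (2) becomes
$$\dot D=B\,(p-w),\qquad \dot y=\frac cb(p-w),\qquad B=\beta(1+w)^m(1+y)^{-l}. \tag{3}$$
We regard $p$ as an input. Since $w(t+\tau)=\gamma w(t)+D(t)$ and $\gamma<1$, the convergence $D\to0$ implies $w\to0$.

## III. HEADWAY DRIFT AND CONVERGENCE

In this section the delays are unrestricted. Define
$$\Gamma(y)=\int_0^y(1+\xi)^{-l}\,d\xi,\qquad z=\nu\,\Gamma(y)-D .$$
The variable $z$ is a rescaled headway, corrected by the speed deviation.

**Lemma 1.** *Along solutions of (3),*
$$\dot z=m\,h\,w\,(w-p),\qquad h=\beta(1+y)^{-l}\int_0^1(1+\xi w)^{m-1}d\xi>0. \tag{4}$$

*Proof.* The derivative of $\nu\Gamma(y)$ is $\beta(1+y)^{-l}(p-w)$. Subtracting $\dot D$ gives $\dot z=\beta(1+y)^{-l}\big((1+w)^m-1\big)(w-p)$. $\square$

Behind a steady predecessor, $z$ is therefore monotone.

Call a solution *regular* if it exists for all $t\ge0$, its speeds stay in a compact subset of $(0,\infty)$, and its headways are bounded away from zero. No upper bound on the headways is assumed.

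**Theorem 1.** *Let $m\neq0$, and let the delays be arbitrary.*

*(a) Every periodic solution of (2) is a uniform flow. If $l>0$, this holds even when only the speeds are assumed periodic.*

*(b) Every regular solution either converges to a uniform flow or satisfies $s_i(t)\to\infty$ for some $i$.*

*(c) If $0<l\le1$, or if $l=0$ and $m<0$, every regular solution converges to a uniform flow.*

*Proof.* (a) By induction on $i$, assume $p\equiv0$. Since $w$ is periodic, $y$ is a periodic function plus a linear one. The slope is non-negative because $y>-1$. If it is zero, then $z$ is periodic and (4) forces $w\equiv0$. If it is positive and $l>0$, then $B\to0$. The periodic function $\dot D=-Bw$ then vanishes identically, so $w\equiv0$, which contradicts the positive slope.

(b) We show that if $p\in L^2(0,\infty)$, then either $y\to\infty$, or else $y$ converges, $w\in L^2$ and $w\to0$. The claim then follows by induction on $i$.

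By regularity, $p,w,D,B,h,\dot y$ and $\dot D$ are bounded, $z$ is bounded below, and $B/h$ lies between two positive constants. Put $S(t)=\int_0^thw^2$.

Suppose first that $S(\infty)=\infty$. Since $w(w-p)\ge\frac12(w^2-p^2)$, equation (4) gives $z/m\to+\infty$. As $z$ is bounded below, we get $m>0$ and $y\to\infty$.

Suppose next that $S(\infty)<\infty$. By (4) and the Cauchy–Schwarz inequality, $z$ has a finite limit. Let $t_n\to\infty$ be such that $y(t_n)\to y^*<\infty$. On the intervals $[t_n,t_n+2\tau]$, $y$ is uniformly bounded, so $h$ is uniformly positive. Hence $\int_{t_n}^{t_n+2\tau}w^2\to0$ and $\int_{t_n}^{t_n+\tau}D^2\to0$. Since $D$ is Lipschitz, $D(t_n)\to0$, and therefore $\nu\Gamma(y^*)=z(\infty)$.

Thus $y$ has at most one finite limit point. Being continuous, it either converges or tends to infinity. If it converges, then $\inf h>0$ and so $w\in L^2$. Then $D$ is Lipschitz and square integrable, whence $D\to0$ and $w\to0$.

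(c) We exclude $y\to\infty$ in the preceding induction. For $l\le1$ we have $\Gamma(\infty)=\infty$. So $y\to\infty$ implies $z\to\infty$, and hence $S(\infty)=\infty$ and $m>0$. It remains to treat $l>0$, in which case $B\to0$.

Let $d(t)=w(t+\tau)-w(t)$. Then
$$D=(1-\gamma)w+d,\qquad d(t+\tau)-\gamma d(t)=\int_t^{t+\tau}\dot D .$$
The second identity gives $\|d\|_2\le C(1+\|\dot D\|_2)$, with norms on $[0,T]$ and $C$ independent of $T$. Multiplying the first by $\dot D=B(p-w)$ and integrating, we obtain
$$(1-\gamma)\int_0^TBw(w-p)=-\tfrac12\big[D^2\big]_0^T+\int_0^Td\,\dot D\le C+C\int_0^TB^2(p-w)^2 .$$
Since $p\in L^2$ and $B$ is bounded,
$$\int_0^TBw^2\le C+C\int_0^TB^2w^2 .$$
As $B\to0$, the last integral can be absorbed into the left side outside a fixed finite interval. Hence $\int_0^\infty Bw^2<\infty$, which contradicts $S(\infty)=\infty$. $\square$

## IV. LOCAL STABILITY

We now study solutions that start near a uniform flow, without assuming regularity. From here on, $j=\sqrt{-1}$. Constants $C$ and those implied by $O(\cdot)$ may depend on the parameters and the reference flow, but not on the solution or the time horizon.

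### A. The linearized vehicle

The speed equation in (3) can be written as
$$\dot D=-\beta w+g,\qquad g=Bp+(\beta-B)w. \tag{5}$$
Its characteristic function is $\Delta(\lambda)=\lambda(e^{\lambda\tau}-\gamma)+\beta$. Put $\theta=\arccos\gamma$ and $\omega=\theta/\tau$, so that $\kappa=\theta\sin\theta$.

We recall the location of the zeros from [1]. A zero with $\operatorname{Re}\lambda\ge0$ satisfies $|\lambda|\le\beta/(1-\gamma)$, and there is none for small $\beta>0$. A zero $j\xi$ with $\xi>0$ occurs exactly when $\cos\xi\tau=\gamma$ and $\xi\sin\xi\tau=\beta$. There $\operatorname{Re}\Delta'(j\xi)=-\beta\tau<0$, so the zero is simple and moves to the right as $\beta$ grows. Consequently:

- if $\beta\tau<\kappa$, the closed right half-plane contains no zero;
- if $\beta\tau=\kappa$, it contains only $\pm j\omega$;
- if $\beta\tau>\kappa$, some zero has positive real part.

We call the vehicle *critical* if $\beta\tau=\kappa$. Define
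$$\Lambda=\Delta'(j\omega)=-\theta\sin\theta+j(\sin\theta+\theta\cos\theta),\qquad a=-\operatorname{Re}\frac1\Lambda>0 .$$
For a critical vehicle, the amplitude of the critical mode is
$$\zeta(t)=\frac1\Lambda\Big[D(t)+j\omega\int_0^\tau e^{j\omega(\tau-\xi)}w(t+\xi)\,d\xi\Big].$$
Differentiating and using $\Delta(j\omega)=0$ gives
$$\dot\zeta=j\omega\zeta+g/\Lambda. \tag{6}$$
If $\beta\tau<\kappa$, set $\zeta\equiv0$. In both cases let
$$\eta=w-2\operatorname{Re}\zeta,\qquad X=D-2\operatorname{Re}(j\zeta\sin\theta),\qquad r=\max_{[0,\tau]}|w| .$$

**Lemma 2.** *Let $\beta\tau\le\kappa$, and let (5) hold on $[0,T]$. Then, with norms on $[0,T]$,*
$$\|\eta\|_2+\|X\|_2+\|X\|_\infty\le C(r+\|g\|_2).$$

*Proof.* Extend $g$ by zero, and extend $w$ as a solution of $\dot D=-\beta w+g$. This solution is exponentially bounded [13, Ch. 1]. Taking Laplace transforms gives $\Delta\hat w=H+\hat g$, where
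$$H(\lambda)=D(0)+\lambda e^{\lambda\tau}\Phi(\lambda),\qquad \Phi(\lambda)=\int_0^\tau e^{-\lambda t}w(t)\,dt .$$
In the critical case $H(j\omega)=\Lambda\zeta(0)$. Using (6), we find $\hat\eta=R_1\hat g+R_2$. Here $R_1$ and $R_2$ are $1/\Delta$ and $H/\Delta$ with their principal parts at $\pm j\omega$, if any, removed.

Both functions are analytic on the closed right half-plane. For large $|\lambda|$ there, $|\Delta(\lambda)|\ge\frac12(1-\gamma)|\lambda e^{\lambda\tau}|$. Hence
$$|R_1|\le C,\qquad |R_2|\le C\Big(\frac{r}{1+|\lambda|}+|\Phi(\lambda)|\Big).$$
The Paley–Wiener theorem now bounds $\eta$ in $L^2(0,\infty)$ as claimed.

Since $e^{j\theta}-\gamma=j\sin\theta$,
$$X(t)=\eta(t+\tau)-\gamma\eta(t)+2\operatorname{Re}\big(\zeta(t+\tau)-e^{j\theta}\zeta(t)\big).$$
The last term is at most $C\int_t^{t+\tau}|g|$ in modulus, so $X$ obeys the same $L^2$ bound. Finally, $\dot X+\beta\eta$ is a constant multiple of $g$. Thus $X$ obeys the bound in $H^1(0,\infty)$, and hence in $L^\infty$. $\square$

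### B. An approximate first integral

For a solution of (3) on $[0,T]$, set
$$\rho=\max_{[0,T+\tau]}|w|+l\max_{[0,T]}|z|,\qquad E=\int_0^{T+\tau}w^2,\qquad P=\|p\|_2,\qquad \mu=\frac{l\beta}{\nu}.$$
Assume $\rho\le\rho_0$, where $\rho_0$ is a sufficiently small constant. From $\nu\Gamma(y)=z+D$ we obtain
$$h=\beta+O(\rho),\qquad \beta-B=\mu z+\mu D-m\beta w+O(\rho^2). \tag{7}$$
Hence, by (5) and Lemma 2, if $\beta\tau\le\kappa$ then
$$\|g\|_2\le C(\rho\sqrt E+P),\qquad \|\eta\|_2+\|X\|_2+\|X\|_\infty\le C(r+\rho\sqrt E+P). \tag{8}$$
The recursion $w(t+\tau)=\gamma w(t)+D(t)$ gives
$$\max_{[0,T+\tau]}|w|\le C(r+\|\zeta\|_\infty+\|X\|_\infty),\qquad \sqrt E\le C(r+\|D\|_2). \tag{9}$$
For $m\neq0$, Lemma 1 and $\beta/2\le h\le2\beta$ give
$$\frac\beta4\int_0^Tw^2-\beta P^2\le\frac{z(T)-z(0)}m\le C(E+P^2). \tag{10}$$

**Lemma 3.** *Let the vehicle be critical, with $m\ne0$ and $\rho\le\rho_0$. Put*
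$$I=|\zeta|^2+kz^2,\qquad k=\frac{al}{2m\nu}.$$
*Then $|I(T)-I(0)|\le C\mathcal R$, where*
$$\mathcal R=\rho\big(|\zeta(0)|^2+|\zeta(T)|^2\big)+\sqrt E\,\big(\rho r+\rho^2\sqrt E+P\big).$$

*Proof.* Write $F\simeq G$ if $\int_0^T(F-G)=O(\mathcal R)$. Let $W=|w|+|\zeta|$. Then $\|W\|_2\le C\sqrt E$ and $W+|D|+\mu|z|\le C\rho$. By (8) and the Cauchy–Schwarz inequality, $F\simeq0$ whenever
$$|F|\le CW\big(|p|+\rho^2W+\rho|g|+\rho|\eta|+\rho|X|\big). \tag{11}$$

Let $M$ be a cubic monomial in $\zeta,\bar\zeta$, or one of $\mu z\zeta^2$ and $\mu z\bar\zeta^2$. By (4) and (6), there is an integer $n\ne0$ such that
$$|\dot M-jn\omega M|\le C\rho|\zeta||g|+C|\zeta|^2|w|(|w|+|p|).$$
The right side obeys (11), and $|M|\le C\rho|\zeta|^2$. Integrating gives $M\simeq0$.

Now (5)–(7) and (11) yield
$$\frac d{dt}|\zeta|^2=2\operatorname{Re}\frac{\bar\zeta g}\Lambda\simeq2\operatorname{Re}\frac{\bar\zeta\,(\mu z+\mu D-m\beta w)\,w}{\Lambda}.$$
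By (11), we may replace $w$ by $\zeta+\bar\zeta$, and $D$ by $j(\zeta-\bar\zeta)\sin\theta$. All the resulting terms are multiples of monomials $M$, except for the term in $z|\zeta|^2$. Therefore
$$\frac d{dt}|\zeta|^2\simeq-2a\mu z|\zeta|^2 .$$
In the same way, since $2km=a\mu/\beta$,
$$\frac d{dt}(kz^2)=\frac{a\mu}\beta\,z\,h\,w(w-p)\simeq a\mu zw^2\simeq a\mu z(\zeta+\bar\zeta)^2\simeq2a\mu z|\zeta|^2 .$$
Adding the two relations proves the lemma. $\square$

The next lemma bounds the output of a vehicle in the same norm as its input. This lets us pass down the platoon, regardless of resonances between vehicles.

**Lemma 4.** *Let $\epsilon=r+|y(0)|$ and $P=\|p\|_{L^2(0,\infty)}$ be sufficiently small. In each case below, the solution exists for all time, $w\to0$, and $y$ converges.*

*(a) If $\beta\tau<\kappa$, then $\|w\|_\infty+\|y\|_\infty+\|w\|_2\le C(\epsilon+P)$.*

*(b) If $\beta\tau=\kappa$ and $m,l>0$, then $\|w\|_\infty+\|y\|_\infty+\|w\|_2^2\le C(\epsilon+P^{2/3})$.*

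*Proof.* Initially $\rho\le C\epsilon$. It suffices to prove the bounds on any interval on which $\rho\le\rho_0$. They then give $\rho\le\rho_0/2$ and keep speed and headway positive, so the solution continues for all time.

(a) Here $\zeta=0$ and $D=X$. By (8) and (9),
$$\max|w|+\sqrt E\le C(r+\rho\sqrt E+P),$$
and the term $\rho\sqrt E$ can be absorbed. Lemma 1 gives $|z|\le C(\epsilon+E+P^2)$, which bounds $y$.

(b) Put $\delta=\epsilon+P^{2/3}$. By (10), $E\le C(\rho+P^2)$, so it is enough to show $\rho\le C\delta$. We may assume $\rho\ge\delta$. Then $E\le C\rho$.

Apply Lemma 3 on every subinterval $[0,t]$. Using $r\le\rho$ and $P\le\delta^{3/2}$, we get
$$\max I\le C\big(\delta^2+\rho^{5/2}+\rho^{1/2}\delta^{3/2}\big).$$
Since $k>0$, this controls both $|\zeta|^2$ and $z^2$. By (8) and (9), $\rho^2$ obeys the same bound. Absorbing $\rho^{5/2}$ leaves $\rho^2\le C\rho^{1/2}\delta^{3/2}$, that is, $\rho\le C\delta$.

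In both cases $D,\dot D\in L^2$, so $D\to0$ and $w\to0$. Also $\dot z\in L^1$, so $y$ converges. $\square$

### C. The necessary and sufficient condition

**Theorem 2.** *Consider a uniform flow of (2).*

*(a) If $m>0$ and $l>0$, it is stable if and only if $\beta_i\tau_i\le\kappa(\gamma_i)$ for all $i$.*

*(b) If $m<0$, or if $m>0$ and $l=0$, it is stable if and only if $\beta_i\tau_i<\kappa(\gamma_i)$ for all $i$.*

*(c) If $m=0$, the strict inequalities are sufficient and the weak ones are necessary.*

*Under each of these sufficient conditions, a solution starting within a small distance $\epsilon$ of the flow converges to a uniform flow, and*
$$\sup_{t\ge0}\big(|u_i(t)-c|+|s_i(t)-b_i|\big)\le C\epsilon^{3^{1-i}}. \tag{12}$$
*If all the inequalities are strict, the right side may be replaced by $C\epsilon$.*

*Proof.* For sufficiency, apply Lemma 4 to vehicles $1,2,\dots,N$ in turn, with $p=w_{i-1}$ and $w_0=0$. By induction,
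$$\|w_i\|_\infty+\|y_i\|_\infty+\|w_i\|_2^2\le C\epsilon^{3^{1-i}}. \tag{13}$$
If no vehicle is critical, Lemma 4(a) gives the linear bound.

For necessity, take a vehicle that violates the condition, and leave its predecessors unperturbed. Then $p\equiv0$.

Suppose first that $\beta\tau>\kappa$. The time-$\tau$ map on $C[0,\tau]\times\mathbb R$ is given by
$$w(t+\tau)=\gamma w(t)+D(0)-\int_0^tBw,\qquad y(t)=y(0)-\frac cb\int_0^tw .$$
It is smooth near the origin. Its derivative there has the eigenvalue $e^{\lambda\tau}$, where $\Delta(\lambda)=0$ and $\operatorname{Re}\lambda>0$. A fixed point of a $C^2$ map of a Banach space is unstable if the derivative there has spectral radius greater than one [14, Theorem 5.1.5]. Hence the flow is unstable.

It remains to treat a critical vehicle in case (b), where $k\le0$. Choose the initial data
$$w(t)=\epsilon\cos\omega t\quad(0\le t\le\tau),\qquad y(0)=0. \tag{14}$$
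Direct computation gives $r=\epsilon$, $D(0)=z(0)=0$ and $\zeta(0)=\epsilon/2$.

Assume that the flow is stable, and define $\rho$ and $E$ with $T=\infty$. As $\epsilon\to0$, we have $\rho+\|z\|_\infty\to0$, and so $E\to0$ by (10). For each small $\epsilon$, the finiteness of $E$ implies $w(t)\to0$ and $\zeta(t)\to0$, as in Lemma 4. Lemma 3 gives
$$\sup_t\Big|\,|\zeta(t)|^2-|k|z(t)^2-\frac{\epsilon^2}4\Big|\le C\rho^2(\rho+\sqrt E)=o(\rho^2). \tag{15}$$
Letting $t\to\infty$ shows that $\epsilon^2/4+|k|z(\infty)^2=o(\rho^2)$.

Now $z$ is monotone with $z(0)=0$, and $k$ is a non-zero multiple of $l$. Therefore $\epsilon+l\|z\|_\infty=o(\rho)$. Then (15) gives $\|\zeta\|_\infty=o(\rho)$, and (8) and (9) give $\|w\|_\infty=o(\rho)$. Altogether $\rho=o(\rho)$, which is impossible because $\rho\ge\epsilon>0$. $\square$

### D. The final headways

Let $m,l>0$. Each vehicle then has a critical headway
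$$b_{cr}=\big(\alpha c^m\tau/\kappa(\gamma)\big)^{1/l},$$
below which uniform flow is unstable. Every neighborhood of a critical flow contains such unstable flows. Theorem 2 shows that their small perturbations nevertheless converge. We now locate the limit, and show that the exponents in (12) cannot be improved.

**Theorem 3.** *Let $m,l>0$, and take $b=b_{cr}$ as the reference headway.*

*(a) Fix $\sigma>0$ and let $p\equiv0$. If $|\zeta(0)|\ge\sigma r>0$ and $\epsilon=r+|y(0)|$ is sufficiently small, then*
$$y(\infty)=\sqrt{\Big(y(0)-\frac{D(0)}\nu\Big)^2+\frac{2m}{al\nu}|\zeta(0)|^2}\;+O(\epsilon^{3/2}). \tag{16}$$
*The smallness condition and the implied constant may depend on $\sigma$.*

*(b) Let all followers be identical and at headway $b_{cr}$. Perturb only the first, using the data (14). Then, for small $\epsilon>0$ and $1\le i\le N$,*
$$C^{-1}\epsilon^{3^{1-i}}\le s_i(\infty)-b_{cr}\le C\epsilon^{3^{1-i}} .$$

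*Proof.* (a) Take $T=\infty$. Lemma 4 gives $\rho+E\le C\epsilon$. By (10), $J=z(\infty)-z(0)$ is positive and comparable to $E$. Since $\zeta(t)\to0$, Lemma 3 gives
$$\big|kJ(J+2z(0))-|\zeta(0)|^2\big|\le C\big(\epsilon r^2+\epsilon r\sqrt J+\epsilon^2J\big)\le C\big(\epsilon^{1/2}r^2+\epsilon^{3/2}J\big).$$
As $r\le|\zeta(0)|/\sigma$, there are numbers $e_1=O(\epsilon^{3/2})$ and $e_2=O(\epsilon^{1/2})$ such that
$$J^2+2\big(z(0)+e_1\big)J=(1+e_2)|\zeta(0)|^2/k .$$
The right side is positive, so this quadratic has exactly one positive root. Thus
$$z(\infty)=-e_1+\sqrt{(z(0)+e_1)^2+(1+e_2)|\zeta(0)|^2/k}=\sqrt{z(0)^2+|\zeta(0)|^2/k}+O(\epsilon^{3/2}).$$
Substituting $z(0)=\nu y(0)-D(0)+O(\epsilon^2)$ and $z(\infty)=\nu y(\infty)+O(\epsilon^2)$ gives (16).

(b) The upper bound is (12). Restore the indices, take $T=\infty$, and put $\delta_i=\epsilon^{3^{1-i}}$, so that $\delta_{i-1}=\delta_i^3$ for $i\ge2$. By (13) and (8),
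$$\rho_i+E_i+\|\eta_i\|_2\le C\delta_i,\qquad \|g_i\|_2\le C\delta_i^{3/2}.$$
We claim that $E_i\ge\delta_i/C$. For $i=1$ this follows from (a) and (10).

Let $i\ge2$. By (6),
$$\frac d{dt}\big(\zeta_i\bar\zeta_{i-1}\big)=\frac{g_i\bar\zeta_{i-1}}\Lambda+\frac{\zeta_i\,g_{i-1}}{\bar\Lambda}.$$
The product $\zeta_i\bar\zeta_{i-1}$ vanishes at $t=0$ and as $t\to\infty$. Hence
$$\Big|\int_0^\infty g_i\bar\zeta_{i-1}\Big|=\Big|\int_0^\infty\zeta_i\,g_{i-1}\Big|\le C\sqrt{E_i}\,\delta_{i-1}^{3/2}.$$
On the other hand, $g_i=B_iw_{i-1}+O(\delta_i|w_i|)$ with $B_i\ge\beta/2$, and $2\operatorname{Re}\zeta_{i-1}=w_{i-1}-\eta_{i-1}$. So
$$2\operatorname{Re}\int_0^\infty g_i\bar\zeta_{i-1}\ge\frac\beta2E_{i-1}-C\delta_{i-1}^{3/2}-C\delta_i\sqrt{E_i\,\delta_{i-1}} .$$
If $E_{i-1}\ge\delta_{i-1}/C$, these two estimates give $\delta_i^3\le C\delta_i^{5/2}\sqrt{E_i}$ for small $\epsilon$. This proves the claim by induction.

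Finally, $z_i(0)=0$, so (10) gives $z_i(\infty)\ge m\beta(E_i/4-E_{i-1})\ge\delta_i/C$, where $E_0=0$. Since $z_i(\infty)=\nu\Gamma(y_i(\infty))$, the lower bound follows. $\square$

To read (16), start at the unstable headway $b_{cr}(1-\epsilon)$ and perturb the speed by any amount $0<r\le\epsilon^{3/2}$ with $|\zeta(0)|\ge\sigma r$. The vehicle returns to speed $c$, at the stable headway $b_{cr}\big(1+\epsilon+O(\epsilon^{3/2})\big)$.

## V. THE HOPF BIFURCATION

### A. Direction of the bifurcation

By Theorem 1, non-constant periodic speeds require $ml=0$. The case $m=l=0$ is linear. In the other two cases, a vehicle with $p\equiv0$ is described by the scalar equation
$$\frac d{dt}\big[x(t+\tau)-\gamma x(t)\big]=-\beta f(x(t)),\qquad f(0)=0,\quad f'(0)=1 . \tag{17}$$
If $l=0$, this is (3) with $x=w$ and $f(x)=x(1+x)^m$. If $m=0$, then $z$ is conserved. On the level $z=0$ of the reference flow, substituting $w=-(b/c)\dot y$ into $D=\nu\Gamma(y)$ gives (17) with $x=y$ and $f=\Gamma$.

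We call the bifurcation *supercritical* if its branch of periodic solutions lies in $\beta\tau>\kappa$ near the bifurcation point, and *subcritical* if it lies in $\beta\tau<\kappa$. Define
$$K(\gamma)=1+\frac{2\big[3-(1+2\gamma)\,\theta^{-1}\sin\theta\big]}{5+5\gamma+8\gamma^2},\qquad \theta=\arccos\gamma .$$
The numerator is positive and decreasing in $\gamma$, and the denominator is increasing. So $K$ decreases strictly from $(11\pi-4)/(5\pi)$ at $\gamma=0$ to $1$ as $\gamma\to1$. The value at $\gamma=0$ agrees with [11].

**Theorem 4.** *Let $f$ be analytic near $0$. Equation (17) has a branch of periodic solutions of amplitude $A+O(A^2)$, for small $A>0$, on which*
$$\frac{\beta\tau}{\kappa}=1+\frac{A^2}8\Big[K(\gamma)f''(0)^2-f'''(0)\Big]+O(A^3). \tag{18}$$

*(a) For $m=0$ and $l>0$, the bifurcation is supercritical if $(K-1)l>1$, and subcritical if $(K-1)l<1$.*

*(b) For $l=0$ and $m\ne0$, it is supercritical if $m[(4K-3)m+3]>0$, and subcritical if this quantity is negative. Here only the speed is periodic: the headway drifts at the mean rate $\frac12cmA^2+O(A^3)$.*

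*Proof.* Rescale time so that $\tau=1$. We seek $x(t)=A\big(\cos\Omega t+Y(\Omega t)\big)$, where $Y$ is a real $2\pi$-periodic $H^1$ function with Fourier coefficients $Y_{\pm1}=0$. Let $\psi_n$ be the Fourier coefficients of $(f(x)-x)/A^2$, which depends analytically on $(A,Y)$. Then (17) is equivalent to
$$Y_n=-\frac{\beta A\psi_n}{\Delta(jn\Omega)}\quad(n\ne\pm1),\qquad \Delta(j\Omega)=-2\beta A\psi_1 . \tag{19}$$

For $(\Omega,\beta)$ near $(\theta,\kappa)$ and $n\neq\pm1$, we have $|\Delta(jn\Omega)|\ge(1+|n|)/C$. The multipliers $1/\Delta(jn\Omega)$ and their first derivatives in $(\Omega,\beta)$ are therefore bounded uniformly in $n$. By dominated convergence, (19) is a $C^1$ equation.

At $A=0$ it is solved by $(Y,\Omega,\beta)=(0,\theta,\kappa)$. Its derivative there is the identity in $Y$, together with the real-linear map $(\Omega',\beta')\mapsto j\Lambda\Omega'+\beta'$. The latter is invertible because $\operatorname{Re}\Lambda\ne0$. The implicit function theorem gives a $C^1$ branch.

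Put $Q=\kappa/\Delta(2j\theta)$, evaluated at $\beta=\kappa$. Expanding (19), with the derivatives of $f$ taken at $0$, gives
$$Y_0=-\tfrac14Af''+O(A^2),\qquad Y_2=-\tfrac18AQf''+O(A^2),$$
$$\psi_1=\tfrac12f''(Y_0+Y_2)+\tfrac1{16}Af'''+O(A^2).$$
Consequently $\Omega-\theta$ and $\beta-\kappa$ are $O(A^2)$, and
$$j\Lambda(\Omega-\theta)+(\beta-\kappa)=\frac{\kappa A^2}8\big[(2+Q)f''^2-f'''\big]+O(A^3).$$
Multiply by $\bar\Lambda$ and take real parts. This yields (18) with
$$2+\operatorname{Re}Q-\Big(\frac1\theta+\frac\gamma{\sin\theta}\Big)\operatorname{Im}Q$$
in place of $K$. Now $1/Q=1-4\gamma-2j(1+2\gamma)(1-\gamma)/\sin\theta$, so
$$Q=\frac{(1-4\gamma)(1+\gamma)+2j(1+2\gamma)\sin\theta}{5+5\gamma+8\gamma^2}.$$
Substitution gives $K(\gamma)$.

In case (a), $f''=-l$ and $f'''=l(l+1)$. In case (b), $f''=2m$ and $f'''=3m(m-1)$, and the mean of $\dot s=-cw$ is $-cAY_0$. $\square$

### B. Discussion

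1. DAF can change the type of the bifurcation. Let $m=0$ and $l>5\pi/(6\pi-4)\approx1.06$. The bifurcation is supercritical at $\gamma=0$, and becomes subcritical beyond the unique gain at which $K(\gamma)=1+1/l$. For $l=2$, this gain is about $0.3$.
2. For $N=1$, $l=0$ and $m>0$, Theorem 4(b) gives regular solutions with $s_1\to\infty$. So the second alternative in Theorem 1(b) does occur, and Theorem 1(c) does not extend to this case.
3. The bifurcation diagram of [1] is computed for $m=1.5$. The proof of Theorem 1(a) involves only a vehicle with steady predecessors, so it also applies to [1, Eq. (4)]. The oscillations in that diagram therefore cannot be periodic in both speed and headway.

## VI. CONCLUDING REMARKS

For $m\ne0$, an oscillating vehicle in the CCFM-DAF shifts its own headway in a definite direction. This excludes limit cycles at every delay and, for $0<l\le1$, forces every regular solution to converge. It also decides stability on the boundary of the region (1). When $m,l>0$, the drift lowers the gain, and a slightly unstable vehicle recovers by falling back.

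The results have three limitations. Regularity is a hypothesis of Theorem 1, and we have established it only near the stable flows of Theorem 2; far from them, a vehicle may stall or collide. For $m=0$, we have not decided stability exactly on the boundary, and Theorem 4 concerns the direction of the branch rather than its orbital stability. Finally, Lemma 1 uses the delay in the self-velocity term adopted in [1], [2], and it does not apply when that term is instantaneous.
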